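\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nx}[1]{\lVert #1\rVert_{\mu}}
\newcommand{\nk}[1]{\lVert #1\rVert_{\mu\otimes\mu}}
\newcommand{\hs}[1]{\lVert #1\rVert_{2}}
\newcommand{\nw}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{A Short Proof of the Convergence of Rainbow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why do wide random networks compute the same features up to a rotation, and how wide must they be? Guth, M\'enard, Rochette, and Mallat addressed these questions with a convergence theorem for rainbow networks. Their proof relies on an entropic regularization of the Bures--Wasserstein distance between kernel integral operators. We give an elementary proof, in which this analysis is replaced by one singular value decomposition and the expansion of a square. It covers kernels, activations, and outputs at every depth, under the original hypotheses. It also doubles the convergence exponent. If the activation spectrum decays like $m^{-\alpha}$, a layer of width $d$ contributes a squared alignment error of order at most $d^{-(\alpha-1)/(2\alpha-1)}$, a rate which these authors had suggested. An example shows that this is the best dimension-free rate.
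\end{abstract}

\section{Introduction}

Two draws of a random network have different neurons, so their activations cannot be compared coordinate by coordinate. One can compare their kernels instead, or rotate one set of activations onto the other. The rainbow model of \citet{guth} builds deep networks on the second comparison: the weights of a layer are independent samples, rotated to match the activations that they receive. The main theorem of that paper (Theorem~2, whose one-layer case is Theorem~1) states that these networks have a deterministic infinite-width limit, with a rate that does not involve the input dimension.

The difficulty is already present in one layer. The kernel $\hat k$ of a random feature map $\hat\varphi$ is an average of independent terms, so it is close to its mean $k$. One must deduce that a rotation of $\hat\varphi$ is close to a feature map $\varphi$ of $k$. A feature map is a kind of square root of its kernel, and square roots are ill-conditioned near zero. \citet{guth} therefore identify the alignment error with a Bures--Wasserstein distance, regularize the corresponding transport problem, differentiate a trace of operator square roots, and estimate the bias due to the regularization.

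We show that no operator square root needs to be taken. Let $P$ and $Q$ be the covariances of the rotated $\hat\varphi$ and of $\varphi$, and let $C$ be their cross-covariance. The rotation can be chosen so that $C$ is symmetric and non-negative. Expanding squares then gives
\begin{equation}\label{eq:identity}
\E_{x,x'}\big[|\hat k(x,x')-k(x,x')|^2\big]
=\hs{P-C}^2+\hs{Q-C}^2+2\tr\big(C(P+Q-2C)\big),
\end{equation}
where $\hs{\cdot}$ is the Hilbert--Schmidt norm, and all three terms are non-negative. The kernel error thus controls $Q-C$. The alignment error equals $\tr(P-Q)+2\tr(Q-C)$, and the first trace is again the fluctuation of an average. It only remains to sum the diagonal of $Q-C$.

Our contributions are as follows.
\begin{itemize}
\item We prove the one-layer theorem from \eqref{eq:identity} and the variance of an average. The proof uses no integral operators, optimal transport, or operator perturbation inequalities.
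\item We prove the three bounds of the deep theorem by an induction in a single norm, for arbitrary Lipschitz non-linearities and arbitrary relative widths.
\item The same proofs give the exponent $\frac{\alpha-1}{2\alpha-1}$ in place of $\frac{\alpha-1}{2(2\alpha-1)}$. We show that it is optimal for dimension-free bounds on the alignment error.
\end{itemize}
Section~\ref{sec:main} recalls the model and states the results. Appendices~\ref{app:shallow} and~\ref{app:deep} contain the whole convergence proof. Appendix~\ref{app:lower}, on optimality, is not needed for it.

\subsection{Related work}

We know of no proof of the rainbow convergence theorem other than the original one. The underlying alignment problem has however been studied in several fields.

\paragraph{Random features and rainbow networks.}
The concentration of random feature kernels is due to \citet{rahimi}, and was extended to deep networks at initialization by \citet{daniely}. \citet{sriperumbudur} study kernel PCA with random features, and their rates led \citet{guth} to suggest the exponent proved here. We keep two ideas from the proof of \citet{guth}: splitting the spectrum into a head and a tail, and comparing each layer with a copy of itself that receives the infinite-width input. We use none of their lemmas.

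\paragraph{Low-rank matrix recovery.}
The closest precedents of \eqref{eq:identity} are Lemma~5.4 of \citet{tu} and Lemma~6 of \citet{ge}. The idea of expanding the distance between two Gram matrices, and of using the positivity of the aligned cross-product, comes from these works. Our identity is a regrouping of that expansion. Their bound on the alignment error divides by the smallest eigenvalue of $Q$, and is void in infinite dimension. We isolate the term $Q-C$ because its diagonal is bounded above by that of $Q$, which disposes of the small eigenvalues.

\paragraph{Procrustes bounds through square roots.}
Another approach compares the square roots of the Gram matrices, for instance with the inequality of \citet{powers}. For features of dimension $D$, \citet{maystre} bound in this way the squared alignment error by $\sqrt{2D}$ times the kernel error; see also \citet[Lemma~4]{tian}. This does not give convergence here, since the kernel error is of order $d^{-1/2}$ at width $d$, while $D\ge d$. \citet{harvey} use the Bures distance to obtain a similar bound, with $2D$ replaced by the participation ratio of the difference of the kernels. Such results could replace the entropic step of the original proof. One would still need the reduction to operator square roots, the square-root inequality itself, and a trace-norm estimate on the kernel error. Our argument avoids all three.

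\section{Convergence of rainbow networks}
\label{sec:main}

We treat one layer in Section~\ref{sec:shallow}, deep networks in Section~\ref{sec:deep}, and the optimality of the rate in Section~\ref{sec:lower}. Hilbert spaces are real and separable, and covariances are uncentered. The input $x$ has law $\mu$, and $x'$ is an independent copy. Both are independent of the weights. For a feature map $u$ and a kernel $k$, we write
\[
\nx{u}^2=\E_x\big[\|u(x)\|^2\big],\qquad
\nk{k}^2=\E_{x,x'}\big[k(x,x')^2\big],\qquad
\nw{u}^4=\E_W\big[\nx{u}^4\big],
\]
where $\E_W$ averages over all the weights. The last quantity defines a norm on random feature maps. It dominates the mean-square norm, since $\E_{W,x}[\|u(x)\|^2]\le\nw{u}^2$ by Jensen's inequality.

\subsection{Alignment of random feature maps}
\label{sec:shallow}

\paragraph{Random features and their kernel.}
Let $x$ take values in a Hilbert space $H_0$. A non-linearity $\sigma$ and independent weights $w_1,\dots,w_{d_1}$ of law $\pi$ define
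\[
\hat\varphi(x)=d_1^{-1/2}\big(\sigma(\ip{w_i,x})\big)_{i\le d_1},\qquad
\hat k(x,x')=\ip{\hat\varphi(x),\hat\varphi(x')},\qquad
k=\E_W[\hat k].
\]
We write $k(x,x')=\ip{\varphi(x),\varphi(x')}$, where $\varphi(x)\in\ell^2$ is expressed in its PCA basis. Thus $\E_x[\varphi(x)\varphi(x)\T]$ is diagonal, with entries $\lambda_1\ge\lambda_2\ge\cdots$. A function in the RKHS $\HH$ of $k$ has the form $f(x)=\ip{\theta,\varphi(x)}$. We always take $\theta$ of minimal norm, so that $\|\theta\|=\|f\|_\HH$.

\paragraph{Rotations.}
Let $\OO(d)$ be the set of linear isometries from $\R^d$ into $\ell^2$, which we call rotations. The alignment $\hat A$ is a minimizer of $\nx{A\hat\varphi-\varphi}$ over $A\in\OO(d_1)$, that is, a solution of the orthogonal Procrustes problem \citep{schonemann}. The network approximates $f$ by $\hat f(x)=\ip{\hat A\T\theta,\hat\varphi(x)}$.

\begin{theorem}\label{th:shallow}
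Let $R<\infty$ be such that $\E_{w\sim\pi}\big[\big(\E_x[\sigma(\ip{w,x})^2]\big)^2\big]\le R^4$. Then
\[
\E_{W,x,x'}\big[|\hat k(x,x')-k(x,x')|^2\big]\le R^4\,d_1^{-1}.
\]
If moreover $\lambda_m\le a\,m^{-\alpha}$ for all $m\ge1$, with $\alpha>1$, then
\[
\nw{\hat A\hat\varphi-\varphi}^2\le c\,d_1^{-\gamma}
\quad\text{with}\quad
\gamma=\frac{\alpha-1}{2\alpha-1},\quad c=4R^2+\frac{2a}{\alpha-1},
\]
and $\E_{W,x}[|\hat f(x)-f(x)|^2]\le c\,\|f\|_\HH^2\,d_1^{-\gamma}$ for every $f\in\HH$.
\end{theorem}

Appendix~\ref{app:shallow} contains the proof. The first $M$ diagonal entries of $Q-C$ contribute at most of order $\sqrt{M/d_1}$ by \eqref{eq:identity}, and the others at most of order $M^{1-\alpha}$. Balancing the two gives $\gamma$.

Theorem~1 of \citet{guth} assumes that $\nx{x}<\infty$, that $\sigma$ is $L$-Lipschitz, and that $\pi$ has finite fourth moments on $\R^{d_0}$. The last condition provides a constant $B$ such that
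\begin{equation}\label{eq:moment}
\E_{w\sim\pi}\big[\ip{w,z}^4\big]\le B^4\|z\|^4\quad\text{for all }z .
\end{equation}
By Minkowski's inequality, our hypothesis then holds with $R=|\sigma(0)|+LB\nx{x}$, in which $d_0$ does not appear. Their theorem, whose exponent is $\eta=\gamma/2$, therefore follows from Theorem~\ref{th:shallow}.

\subsection{Cascades of aligned random features}
\label{sec:deep}

\paragraph{Infinite and finite widths.}
The next two definitions are those of \citet{guth}. We set $H_0=\R^{d_0}$ and $H_j=\ell^2$ for $1\le j\le J$, and fix a weight distribution $\pi_j$ on each $H_{j-1}$.

\begin{definition}
The infinite-width rainbow network has activations $\phi_0(x)=x$ and $\phi_j=\varphi_j\circ\phi_{j-1}$, where $\varphi_j\colon H_{j-1}\to H_j$ satisfies
\[
\ip{\varphi_j(z),\varphi_j(z')}=\E_{w\sim\pi_j}\big[\sigma(\ip{w,z})\,\sigma(\ip{w,z'})\big].
\]
Coordinates are chosen so that $\E_x[\phi_j(x)\phi_j(x)\T]$ is diagonal, with entries $\lambda_{j,1}\ge\lambda_{j,2}\ge\cdots$. The kernels are $k_j(x,x')=\ip{\phi_j(x),\phi_j(x')}$, and the output $f(x)=\ip{\theta,\phi_J(x)}$ lies in the RKHS $\HH_J$ of $k_J$.
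\end{definition}

\begin{definition}
Draw independent weights $w'_{ji}\sim\pi_j$ for $j\le J$ and $i\le d_j$, and let
\[
F_j(z)=d_j^{-1/2}\big(\sigma(\ip{w'_{ji},z})\big)_{i\le d_j}.
\]
Starting from $\hat\phi_0(x)=x$ and $\hat A_0=\Id$, the finite-width rainbow network has activations
\[
\hat\phi_j(x)=F_j\big(\hat A_{j-1}\hat\phi_{j-1}(x)\big),
\]
where $\hat A_j$ is a function of the first $j$ layers which minimizes $\nx{A\hat\phi_j-\phi_j}$ over $A\in\OO(d_j)$. The kernels are $\hat k_j(x,x')=\ip{\hat\phi_j(x),\hat\phi_j(x')}$, and the output is $\hat f(x)=\ip{\hat A_J\T\theta,\hat\phi_J(x)}$.
\end{definition}

In other words, the weight matrix of layer $j$ has rows $\hat A_{j-1}\T w'_{ji}$.

\paragraph{Moment assumptions.}
In the terminology of \citet{guth}, $\pi$ has bounded second- and fourth-order moments when its covariance is a bounded operator and $\E_{w\sim\pi}[(w\T Tw)^2]$ is finite for all trace-class $T$. This implies \eqref{eq:moment} in any dimension. Indeed, the linear map $z\mapsto\ip{w,z}$ takes values in $L^4$ (choose $T=zz\T$) and is continuous into $L^2$, so it is bounded into $L^4$ by the closed graph theorem. We write $B_j$ for the constant of $\pi_j$. For example, $B_j^4=3\|C_j\|_{\mathrm{op}}^2$ when $\pi_j=\mathcal N(0,C_j)$.

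We only use \eqref{eq:moment} and the linearity of $\ip{w,z}$ in $z$. Cylindrical distributions such as $\mathcal N(0,\Id)$ are therefore covered.\footnote{In that case, for $u$ independent of $w$, one defines $\ip{w,u(x)}$ as the limit of $\sum_{m\le n}\ip{w,b_m}\ip{b_m,u(x)}$ in mean square over the weights and $x$, where $(b_m)$ is an orthonormal basis. The limit is linear in $u$ and inherits \eqref{eq:moment} by Fatou's lemma.}

\paragraph{Convergence at all depths.}
We can now state the main theorem, with its improved exponent.

\begin{theorem}\label{th:deep}
Let $\E_x[\|x\|^2]<\infty$ and let $\sigma$ be $L$-Lipschitz. For each $j\le J$, let $\pi_j$ have bounded second- and fourth-order moments, and let $\lambda_{j,m}\le a_j\,m^{-\alpha_j}$ with $\alpha_j>1$. Set
\[
\varepsilon_0=0,\qquad
\varepsilon_j=\sum_{\ell=1}^j d_\ell^{-\gamma_\ell/2},\qquad
\gamma_\ell=\frac{\alpha_\ell-1}{2\alpha_\ell-1}.
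\]
Then, for all widths $d_1,\dots,d_J\ge1$ and all $1\le j\le J$,
\begin{align*}
\E_{W,x,x'}\big[|\hat k_j(x,x')-k_j(x,x')|^2\big]&\le c\,\big(\varepsilon_{j-1}+d_j^{-1/2}\big)^2,\\
\E_{W,x}\big[\|\hat A_j\hat\phi_j(x)-\phi_j(x)\|^2\big]&\le c\,\varepsilon_j^2,\\
\E_{W,x}\big[|\hat f(x)-f(x)|^2\big]&\le c\,\|f\|_{\HH_J}^2\,\varepsilon_J^2,
\end{align*}
where $c$ depends only on $\nx{x}$, $L$, $|\sigma(0)|$, and $(B_j,a_j,\alpha_j)_{j\le J}$.
\end{theorem}

We prove this in Appendix~\ref{app:deep}. Each layer multiplies the incoming error by at most $LB_j$, and adds its own sampling error, which Theorem~\ref{th:shallow} controls. The constant is explicit, and polynomially bounded in the above quantities other than the $\alpha_j$. Theorem~2 of \citet{guth} is the same statement with $\eta_\ell=\gamma_\ell/2$ in place of $\gamma_\ell$. This substitution can only increase $\varepsilon_j$, so their theorem follows.

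The norm $\nw{\cdot}$ is chosen for the sake of the kernel bound, which involves a product of two activation norms. Appendix~B of \citet{guth} factorizes the expectation of this product using the independence of $x$ and $x'$. That step requires a further argument, because both factors depend on the same weights. With fourth moments in the weights, the Cauchy--Schwarz inequality is enough.

\subsection{Optimality of the exponent}
\label{sec:lower}

The exponent $\gamma$ is attained by a single ReLU layer in which most neurons are zero.

\begin{theorem}\label{th:lower}
Let $\sigma(t)=\max(t,0)$. For every $\alpha>1$ and $d_1\ge1$, there are a dimension $d_0$, an input distribution on the unit sphere of $\R^{d_0}$, and a distribution $\pi$ satisfying \eqref{eq:moment} with $B^4=3$, such that $\lambda_m\le m^{-\alpha}$ for all $m$ and
\[
\E_{W,x}\big[\|\hat A\hat\varphi(x)-\varphi(x)\|^2\big]\ge 2^{-\alpha-3}\,d_1^{-\gamma}.
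\]
\end{theorem}

The construction is in Appendix~\ref{app:lower}. It rules out a larger exponent in the alignment bounds of Theorems~\ref{th:shallow} and~\ref{th:deep}, as long as the constant depends only on the quantities listed there.

\section{Conclusion}

The convergence of rainbow networks follows from three elementary facts. An average of $d$ independent terms has a variance of order $1/d$. An aligned cross-covariance is non-negative. A random layer is Lipschitz on average. Together, they give the theorem of \citet{guth} with the optimal dimension-free exponent for the activations.

Some questions remain. The example of Theorem~\ref{th:lower} varies with the width and has heavy-tailed weights, so it does not exclude faster rates in a fixed dimension or for Gaussian weights. We also make no optimality claim for the outputs or for the kernels of deeper layers. Finally, like the original theorem, our results concern the rainbow model, and do not establish that trained networks follow it.

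\appendix

\section{Proof of Theorem~\ref{th:shallow}}
\label{app:shallow}

We derive the theorem from one deterministic inequality in Section~\ref{app:outline}, and prove that inequality in Section~\ref{app:lemma}.

\subsection{Main argument}
\label{app:outline}

\begin{lemma}\label{lem:align}
Let $\hat\varphi$ and $\varphi$ be square-integrable feature maps with values in $\R^d$ and $\ell^2$, and let $\hat k$ and $k$ be their kernels. Let $\lambda_m$ be the diagonal entries of $\E_x[\varphi(x)\varphi(x)\T]$. For every integer $M\ge1$,
\[
\min_{A\in\OO(d)}\nx{A\hat\varphi-\varphi}^2
\le \nx{\hat\varphi}^2-\nx{\varphi}^2+2\sqrt M\,\nk{\hat k-k}+2\sum_{m>M}\lambda_m .
\]
\end{lemma}

Let $g_i(x)=\sigma(\ip{w_i,x})$. Then
\[
\hat k(x,x')=\frac1{d_1}\sum_{i=1}^{d_1}g_i(x)\,g_i(x')
\qquad\text{and}\qquad
\nx{\hat\varphi}^2=\frac1{d_1}\sum_{i=1}^{d_1}\nx{g_i}^2
\]
are averages of i.i.d.\ terms, in $L^2(\mu\otimes\mu)$ and in $\R$ respectively. Their means are $k$ and $\E_x[k(x,x)]=\nx{\varphi}^2$. In both cases the $i$-th term has norm $\nx{g_i}^2$, whose second moment is at most $R^4$. Since variances of independent terms add,
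\[
\E_W\big[\nk{\hat k-k}^2\big]\le\frac{R^4}{d_1},
\qquad
\E_W\Big[\big(\nx{\hat\varphi}^2-\nx{\varphi}^2\big)^2\Big]\le\frac{R^4}{d_1}.
\]
The first inequality is the kernel bound. We now take the $L^2$ norm over the weights in Lemma~\ref{lem:align}, and bound the tail sum by an integral:
\[
\nw{\hat A\hat\varphi-\varphi}^2\le\frac{(1+2\sqrt M)\,R^2}{\sqrt{d_1}}+\frac{2a}{\alpha-1}\,M^{1-\alpha}.
\]
For $M=\lceil d_1^{1/(2\alpha-1)}\rceil$, we have $M^{1-\alpha}\le d_1^{-\gamma}$ and $\sqrt{M/d_1}\le\sqrt2\,d_1^{-\gamma}$. As $d_1^{-1/2}\le d_1^{-\gamma}$ and $1+2\sqrt2\le4$, the right-hand side is at most $c\,d_1^{-\gamma}$. The output bound follows from
\begin{equation}\label{eq:output}
|\hat f(x)-f(x)|=|\ip{\theta,\hat A\hat\varphi(x)-\varphi(x)}|
\le\|f\|_\HH\,\|\hat A\hat\varphi(x)-\varphi(x)\|.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:align}}
\label{app:lemma}

Take a singular value decomposition $\E_x[\varphi(x)\hat\varphi(x)\T]=USV\T$, where $U\in\OO(d)$, the $d\times d$ matrix $S$ is diagonal and non-negative, and $V$ is orthogonal. Let $A=UV\T\in\OO(d)$ and $u=A\hat\varphi$. The map $u$ has the same kernel and the same norm as $\hat\varphi$. Define
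\[
P=\E_x[u\,u\T],\qquad Q=\E_x[\varphi\,\varphi\T],\qquad C=\E_x[\varphi\,u\T]=USU\T .
\]
These operators are symmetric, non-negative, and of finite trace. So is
\[
D=\E_x\big[(u-\varphi)(u-\varphi)\T\big]=P+Q-2C .
\]
In particular, $\tr(CD)=\tr(S\,U\T DU)\ge0$.

The product $k(x,x')\,\hat k(x,x')$ is the Hilbert--Schmidt inner product of $\varphi(x)u(x)\T$ with its independent copy $\varphi(x')u(x')\T$, so its mean is $\hs{C}^2$. Likewise, $\hat k^2$ and $k^2$ have means $\hs{P}^2$ and $\hs{Q}^2$. Writing $P=C+(P-C)$ and $Q=C+(Q-C)$, we obtain \eqref{eq:identity}:
\begin{align*}
\nk{\hat k-k}^2&=\hs{P}^2+\hs{Q}^2-2\hs{C}^2\\
&=\hs{P-C}^2+\hs{Q-C}^2+2\tr(CD)\;\ge\;\hs{Q-C}^2 .
\end{align*}
On the other hand,
\[
\nx{u-\varphi}^2=\tr D=\nx{\hat\varphi}^2-\nx{\varphi}^2+2\sum_{m\ge1}(Q-C)_{mm}.
\]
By the Cauchy--Schwarz inequality, the entries with $m\le M$ sum to at most $\sqrt M\,\hs{Q-C}\le\sqrt M\,\nk{\hat k-k}$. For $m>M$, we have $(Q-C)_{mm}\le\lambda_m$ because $C_{mm}\ge0$. \qed

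\section{Proof of Theorem~\ref{th:deep}}
\label{app:deep}

\paragraph{A layer is Lipschitz.}
Let $u$ and $v$ be feature maps with values in $H_{j-1}$, which may depend on the layers before $j$, and let $h=u-v$. Since $\sigma$ is $L$-Lipschitz,
\[
\nx{F_j(u)-F_j(v)}^2\le\frac{L^2}{d_j}\sum_{i=1}^{d_j}\E_x\big[\ip{w'_{ji},h(x)}^2\big].
\]
Fix the earlier layers. By \eqref{eq:moment}, the $L^2$ norm of $\ip{w'_{ji},h(x)}^2$ over $w'_{ji}$ is at most $B_j^2\|h(x)\|^2$. By Minkowski's inequality, that of the right-hand side is at most $L^2B_j^2\nx{h}^2$. Squaring and averaging over the earlier layers gives
\begin{equation}\label{eq:lip}
\nw{F_j(u)-F_j(v)}\le LB_j\,\nw{u-v}.
\end{equation}

Let $\tilde\phi_j=F_j(\phi_{j-1})$ be the $j$-th layer applied to the infinite-width input, and let $\tilde k_j$ be its kernel. Set $R_0=\nx{x}$ and $R_j=|\sigma(0)|+LB_jR_{j-1}$. Taking $v=0$ in \eqref{eq:lip} shows that $\nw{u}\le R_{j-1}$ implies $\nw{F_j(u)}\le R_j$. Since $\nx{\phi_j}^2=\E_W[\nx{\tilde\phi_j}^2]$, induction gives, for all widths,
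\[
\nw{\hat\phi_j}\le R_j,\qquad \nx{\phi_j}\le\nw{\tilde\phi_j}\le R_j .
\]
For $d_j=1$, the last inequality is exactly the hypothesis of Theorem~\ref{th:shallow} for the input $\phi_{j-1}(x)$ and the distribution $\pi_j$. That theorem thus applies to $\tilde\phi_j$ at any width, with $R=R_j$ and the constant $c_j=4R_j^2+2a_j/(\alpha_j-1)$.

\paragraph{Activations and output.}
Let $e_j=\nw{\hat A_j\hat\phi_j-\phi_j}$, so that $e_0=0$. By \eqref{eq:lip}, $\nw{\hat\phi_j-\tilde\phi_j}\le LB_j\,e_{j-1}$. As $\hat A_j$ is optimal and rotations preserve norms,
\[
\nx{\hat A_j\hat\phi_j-\phi_j}\le\nx{\hat\phi_j-\tilde\phi_j}+\min_{A\in\OO(d_j)}\nx{A\tilde\phi_j-\phi_j}.
\]
We take $L^4$ norms over the weights and apply Theorem~\ref{th:shallow} to the last term:
\[
e_j\le LB_j\,e_{j-1}+\sqrt{c_j}\,d_j^{-\gamma_j/2},
\qquad\text{hence}\qquad
e_j\le\sum_{\ell=1}^j\Big(\sqrt{c_\ell}\prod_{i=\ell+1}^jLB_i\Big)\,d_\ell^{-\gamma_\ell/2}.
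\]
Thus $e_j$ is at most a constant times $\varepsilon_j$, which proves the activation bound. The output bound follows from \eqref{eq:output} at layer $J$.

\paragraph{Kernels.}
We have
\[
(\hat k_j-\tilde k_j)(x,x')=\ip{\hat\phi_j(x),(\hat\phi_j-\tilde\phi_j)(x')}+\ip{(\hat\phi_j-\tilde\phi_j)(x),\tilde\phi_j(x')}.
\]
For fixed weights, it follows that
\[
\nk{\hat k_j-k_j}\le\big(\nx{\hat\phi_j}+\nx{\tilde\phi_j}\big)\,\nx{\hat\phi_j-\tilde\phi_j}+\nk{\tilde k_j-k_j}.
\]
We take $L^2$ norms over the weights, using the Cauchy--Schwarz inequality for the product and Theorem~\ref{th:shallow} for the last term:
\[
\E_W\big[\nk{\hat k_j-k_j}^2\big]^{1/2}\le 2R_j\,LB_j\,e_{j-1}+R_j^2\,d_j^{-1/2}.
\]
With the estimate on $e_{j-1}$, this is the kernel bound. \qed

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

Let $d_0=n=\lceil(2d_1)^{1/(2\alpha-1)}\rceil\ge2$ and $p=n^{2-2\alpha}$, so that $p\,d_1\le n/2$. Let $x$ be uniform on the canonical basis $b_1,\dots,b_n$ of $\R^n$. Let $w=0$ with probability $1-p$, and otherwise $w=p^{-1/4}s$, with $s$ uniform on $\{-1,1\}^n$. Then $\E[\ip{w,z}^4]=\E[\ip{s,z}^4]\le3\|z\|^4$.

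The kernel is $k(b_i,b_{i'})=\sqrt p\,(1+\delta_{ii'})/4$. The non-zero $\lambda_m$ are the eigenvalues of this Gram matrix divided by $n$:
\[
\lambda_1=\frac{\sqrt p\,(n+1)}{4n}\le1,\qquad
\lambda_2=\dots=\lambda_n=\frac{\sqrt p}{4n}=\frac{n^{-\alpha}}4 .
\]
Hence $\lambda_m\le m^{-\alpha}$ for all $m$.

Let $r$ be the number of non-zero weights $w_i$, so that $\E_W[r]=p\,d_1\le n/2$. The values of $\hat A\hat\varphi$ lie in a subspace of dimension at most $r$. If $\Pi$ is the orthogonal projector on this subspace, then $0\le\Pi_{mm}\le1$ and $\tr\Pi\le r$, so
\[
\nx{\hat A\hat\varphi-\varphi}^2\ge\nx{(\Id-\Pi)\varphi}^2=\sum_{m=1}^n\lambda_m(1-\Pi_{mm})\ge\frac{n^{-\alpha}}4\,(n-r).
\]
The expectation of the right-hand side is at least $n^{1-\alpha}/8$. Finally, $n\le2(2d_1)^{1/(2\alpha-1)}$ gives $n^{1-\alpha}\ge2^{1-\alpha}(2d_1)^{-\gamma}\ge2^{-\alpha}d_1^{-\gamma}$. \qed

\end{document}
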